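\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dive}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{The Price of Symmetry in Counterfactual Analysis with Nonstationary Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control, vertical regression, horizontal ridge regression, factor imputation and matrix completion use the pre-treatment panel only through its sample means and cross-products. We show that no estimator of this kind, linear or not, escapes the spurious synthetic control problem. Consider a Gaussian unit-root panel without cointegration, with $N\to\infty$ donors, $T_0$ pre-treatment periods and $N/T_0\to0$. Every such estimator has mean squared error at least $(1+o(1))\sigma^2T_0/(2N)$, where $\sigma^2$ is the conditional long-run variance of the treated unit's growth. The bound allows drifts, stationary common cycles, serial correlation with a smooth positive spectrum, and cross-sectional dependence, and it holds even if the model is known. For driftless random walks at a fixed horizon, the spurious regression itself attains it. Synthetic difference-in-differences lies outside the class. For independent Gaussian random walks with a common variance, a fixed horizon and $N/\log T_0\to c$, it has a sharp threshold: its squared error is $T_0^{1-2c+o_p(1)}$ if $c<1/2$ and $O_p(\log\log T_0)$ if $c>1/2$.
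\end{abstract}

\section{Introduction}

The effect of a reunification, a currency reform or a change of sovereignty is measured against a path that must be imputed from other economies. Researchers can now choose among many imputation methods. The outcomes to which they apply them, such as GDP and prices, typically contain a stochastic trend specific to each economy.

\citet{shi2025} point out that unrelated trends can then fit the treated unit well before the treatment and predict it badly afterwards. They call this the \emph{spurious synthetic control problem}, and they propose to forecast the trend from the treated unit's own past. They also offer a diagnosis. Building on \citet{shen2023}, they argue that vertical regression, horizontal regression and synthetic difference-in-differences (SDID) treat periods in the same way as units, and that this symmetry is suboptimal for nonstationary data. The diagnosis is not proved, and it raises a question about the whole toolkit. Can better constraints, penalties or learning algorithms repair these methods, or is there a loss that none of them can avoid?

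We identify the symmetry that matters and compute its price. Most of the standard methods are unchanged when the pre-treatment periods are \emph{rotated}, because they use those periods only through sample means and cross-products. We call such estimators \emph{Gram-based}. Theorem \ref{thm:main} concerns Gaussian unit-root panels without cointegration, with $N\to\infty$ and $N/T_0\to0$. It shows that every Gram-based estimator has mean squared error (MSE) at least
\[
(1+o(1))\,\frac{\sigma^2T_0}{2N}.
\]
The bound holds at every data-generating process in the model, and the estimator may be any measurable function that uses the true parameters. By comparison, extrapolating a random walk from its last observation has bounded MSE at a fixed horizon. For driftless random walks, ordinary least squares (OLS) attains the bound. In that model the spurious regression is, to first order, the best member of the entire class. Restricting the unit weights to the simplex makes matters worse: with independent, identically distributed trends and an intercept, the MSE is at least of order $T_0/\log N$.

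The diagnosis does not extend to SDID \citep{arkhangelsky2021}. Its time weights ignore the order of the dates, but they lie on a simplex and are not equivariant under rotations. Theorem \ref{thm:sdid} treats independent Gaussian random walks with a common variance, with unit and time effects, at a fixed horizon. There is a sharp threshold at
\[
N=\tfrac12\log T_0 .
\]
Below it, the squared error is $T_0e^{-2N}$ up to a factor $T_0^{o_p(1)}$. Above it, the squared error is $O_p(\log\log T_0)$, however spurious the unit weights are. Theorem \ref{thm:robust} shows that a large multiple of $\log T_0$ donors keeps the squared error logarithmic when strong common factors and dependent Gaussian increments are added. Thus Gram-based methods cannot remove the spurious error with any $o(T_0)$ number of donors, whereas SDID removes it, up to logarithms, with $O(\log T_0)$.

\paragraph{Literature review.}
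Spurious regression goes back to \citet{granger1974} and \citet{phillips1986}. \citet{phillips1998} shows that sufficiently many independent stochastic trends can reproduce another one in sample, and \citet{onatski2021} study spurious principal components. For counterfactuals, the closest result is that of \citet{masini2022}, who show that the OLS estimator diverges without cointegration when $N$ is fixed. These papers analyze particular estimators. \citet{shi2025} and \citet{liu2026} propose remedies that use the time order. We are not aware of an earlier lower bound for a class of methods in this setting.

\citet{shen2023} show that horizontal and vertical regressions coincide for minimum-norm least squares, ridge and principal components, and that they need not coincide under simplex constraints. Our results attach risks to that algebraic distinction. The theory of \citet{arkhangelsky2021} requires the error covariance to have bounded eigenvalues. \citet{liu2026} note that this excludes unit-specific stochastic trends, and that SDID can inherit distorted unit weights. Theorems \ref{thm:sdid} and \ref{thm:robust} address the excluded case.

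The idea that rotation invariance limits a learning algorithm is due to the machine learning literature; see \citet{ng2004} and \citet{warmuth2020}. Those arguments use designs under which a rotated problem is as hard as the original one. \citet{ayme2025} allow anisotropic designs for linear rules, and \citet{ghosh2026} list the anisotropic case as open for their logistic problem. Our design is strongly anisotropic and the estimator knows it, so a different argument is needed. We construct a data-dependent rotation of time, acting within narrow frequency bands, which moves the counterfactual and leaves everything the estimator sees unchanged. We then integrate by parts along it, as in the proof of the van Trees inequality \citep{gill1995}. The use of cosine transforms for persistent series follows \citet{muller2008}.

The constant $1/2$ comes from \citet{kabluchko2017}, who found the threshold at which the convex hull of a random walk absorbs the origin. Our contribution is the connection to SDID and the size of the prediction error on each side. The variance above the threshold agrees with the general formula of \citet{oymak2013} for constrained least squares.

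\paragraph{Organization.}
Section \ref{sec:setup} defines the estimators and the model. Section \ref{sec:price} presents the lower bound. Section \ref{sec:sdid} studies SDID, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Symmetric Counterfactual Methods}\label{sec:setup}

\subsection{Setup and Procedures}

There are $N+1$ units and $T$ periods. Unit $1$ is treated after period $T_0$, and the other units are never treated. Let $Y_t(0)\in\R^{N+1}$ collect the untreated outcomes, and let $Y=(Y_1(0),\dots,Y_{T_0}(0))$ be the observed pre-treatment matrix. For a horizon $1\le h\le T-T_0$, the error of an estimator is
\[
e_h\equiv Y_{1,T_0+h}(0)-\hat Y_{1,T_0+h}(0).
\]
This is also the error in the estimated treatment effect. Write $\one$ for a vector of ones and $\mathbf t=(1,\dots,T_0)'$.

\begin{definition}
An estimator is \emph{Gram-based} if it is a measurable function of
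\[
\mathcal G\equiv\Big(YY',\ Y\one,\ Y\mathbf t,\ (Y_{i,t})_{i\ge2,\ T_0\le t\le T}\Big).
\]
The function may depend on the true data-generating process.
\end{definition}

Two panels with the same $YY'$ and $Y\one$ differ by a map $Y\mapsto YQ$, where $Q$ is orthogonal and $Q\one=\one$. Every estimator that is invariant to these rotations is therefore Gram-based. The following outcome-only methods belong to the class, provided that tuning parameters and ties are determined by $\mathcal G$.
\begin{enumerate}[label=(\alph*)]
\item Vertical regressions that minimize $\sum_{t\le T_0}(Y_{1,t}-w_1-\sum_{i\ge2}w_iY_{i,t})^2$ under any constraint, penalty or selection rule \citep{abadie2010,hsiao2012,doudchenko2016,shi2023}. A linear time trend may be added.
\item Horizontal regressions by ridge, principal components or minimum-norm least squares, and ridge-augmented synthetic control \citep{benmichael2021}.
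\item Nuclear-norm matrix completion with two-way effects \citep{athey2021}, and imputation by principal components \citep{xu2017,bai2021}.
\end{enumerate}
Methods that difference the data, filter it over time or match on selected dates are outside the class. The synthetic business cycle estimator of \citet{shi2025} is one of them.

\subsection{Nonstationarity}

Outcomes consist of a deterministic trend, a common cycle and a stochastic trend:
\begin{equation}\label{eq:model}
Y_t(0)=\alpha+\mu t+\Lambda f_t+\tau_t,\qquad \tau_t=u_1+\dots+u_t .
\end{equation}
The coefficients $\alpha$, $\mu$ and $\Lambda$ are nonrandom and unrestricted. The data-generating process may change with the sample size, but the number $L\ge0$ of factors and the constant $C_0\ge1$ below are fixed. Spectral densities are scaled so that standard white noise has density $I$.

\begin{assumption}\label{asm:trend}
The process $(u_t)$ is centered, stationary and Gaussian, with spectral density matrix $S(\omega)$. The long-run covariance $\Omega=S(0)$ is positive definite. For $|\omega|\le\pi$, the matrix $S^\circ(\omega)=\Omega^{-1/2}S(\omega)\Omega^{-1/2}$ satisfies $S^\circ(\omega)\succeq C_0^{-1}I$ and $\|S^\circ(\omega)-I\|\le C_0|\omega|$.
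\end{assumption}

\begin{assumption}\label{asm:cycle}
The process $(f_t)$ is centered, stationary, Gaussian and independent of $(u_t)$. Its spectral density lies between $C_0^{-1}I$ and $C_0I$.
\end{assumption}

Assumption \ref{asm:trend} excludes cointegration. It places no bounds on the eigenvalues of $\Omega$, so strong common stochastic trends may coexist with the unit-specific ones. Simulation Models 1 and 2 of \citet{shi2025} satisfy both assumptions, given their drifts and loadings. We write
\[
\sigma^2\equiv1/(\Omega^{-1})_{11}
\]
for the long-run variance of the treated unit's growth conditional on that of the donors.

\section{The Price of Symmetry}\label{sec:price}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
Let $N\to\infty$ and $N/T_0\to0$ in model (\ref{eq:model}).
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions \ref{asm:trend}--\ref{asm:cycle}, every sequence of Gram-based estimators, at any horizons $h\ge1$, satisfies
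\[
\liminf\frac{2N}{\sigma^2T_0}\,\E e_h^2\ge1,
\qquad
\limsup\Prob\Big(|e_h|\le x\sigma\sqrt{T_0/(2N)}\Big)\le x\quad\text{for all }x>0.
\]
\item Suppose that the $u_t$ are i.i.d.\ $\mathcal N(0,\Omega)$ with $\Omega$ positive definite, $\mu=0$, $\Lambda=0$ and $h=o(T_0/N)$. Then the OLS vertical regression with an intercept has $\E e_h^2=(1+o(1))\sigma^2T_0/(2N)$. Its expected pre-treatment mean squared residual is $(1+o(1))\sigma^2T_0/(4N)$.
\end{enumerate}
\end{theorem}

The second inequality in part (i) shows that the loss does not come from rare events. It also limits what tuning can achieve. Suppose that a researcher chooses among a fixed number $k$ of Gram-based estimators by any rule, such as validation on the last pre-treatment dates. By a union bound, the inequality holds for the chosen estimator with $kx$ on the right.

The order of the bound does not require a growing donor pool.

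\begin{corollary}\label{cor:fixed}
Under Assumptions \ref{asm:trend}--\ref{asm:cycle}, there is $c_0>0$, depending only on $C_0$ and $L$, such that every Gram-based estimator has $\E e_h^2\ge c_0\sigma^2T_0/N$ whenever $1\le N\le c_0T_0$.
\end{corollary}

With a given donor pool, a longer pre-treatment sample thus raises the floor on the error of every method in the class.

\subsection{Discussion of Pre-treatment Fit}

For random walks, the error of a vertical regression is tied to its fit by an exact identity. Let $\bar Y$ be the vector of pre-treatment means. Let the weights $\hat w\in\R^N$ be any measurable function of $(Y-\bar Y\one')(Y-\bar Y\one')'$, and predict by $\bar Y_1+\sum_{i\ge2}\hat w_i(Y_{i,T_0+h}-\bar Y_i)$. Put $\tilde w=(1,-\hat w')'$, and let $\hat\epsilon_t=\tilde w'(Y_t-\bar Y)$ be the pre-treatment residuals.

\begin{proposition}\label{prop:double}
Suppose that the $u_t$ are i.i.d.\ $\mathcal N(0,\Omega)$, $\mu=0$ and $\Lambda=0$.
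\begin{enumerate}[label=(\roman*)]
\item For all $N$, $T_0$ and $h$,
\[
\E e_h^2=\E\Big[\frac2{T_0}\sum_{t=1}^{T_0}\hat\epsilon_t^2-\frac1{2T_0}\sum_{t=2}^{T_0}(\hat\epsilon_t-\hat\epsilon_{t-1})^2+h\,\tilde w'\Omega\tilde w\Big].
\]
\item If $\Omega=\sigma^2I$, the weights are non-negative and sum to one, $N\ge2$ and $\lceil32\log N\rceil\le T_0/2$, then $\E e_h^2\ge\sigma^2T_0/(4\pi^2\lceil32\log N\rceil)$.
\end{enumerate}
\end{proposition}

When the residuals are persistent and the horizon is short, the first term in (i) dominates. The MSE then doubles at the treatment date, whatever constraints are placed on the weights.

Table 1 of \citet{shi2025} offers an informal check. Their Model 1 has $N=11$ and a two-period filter, so their estimator should have an MSE near $2$. At $T_0=200$, Theorem \ref{thm:main}(ii) then suggests MSE ratios against OLS of $0.44$ before the treatment and $0.22$ after it. They report $0.41$ and $0.21$.

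\section{Synthetic Difference-in-Differences}\label{sec:sdid}

\subsection{Procedure}

We apply SDID with the single post-treatment date $T_0+h$. The time weights $\hat\lambda$ solve
\begin{equation}\label{eq:time}
\min_{\lambda_0,\lambda}\ \sum_{i=2}^{N+1}\Big(Y_{i,T_0+h}-\lambda_0-\sum_{t=1}^{T_0}\lambda_tY_{i,t}\Big)^2
\quad\text{subject to }\lambda_1,\dots,\lambda_{T_0}\ge0,\ \sum_{t=1}^{T_0}\lambda_t=1.
\end{equation}
Ties are broken by minimizing $\sum_{t=1}^{T_0}\lambda_t^2$. This is the rule in the working-paper version of \citet{arkhangelsky2021}, and it is the limit of a vanishing ridge penalty. The prediction is
\[
\hat Y_{1,T_0+h}(0)=\sum_{t=1}^{T_0}\hat\lambda_tY_{1,t}+\sum_{i=2}^{N+1}\hat w_i\Big(Y_{i,T_0+h}-\sum_{t=1}^{T_0}\hat\lambda_tY_{i,t}\Big).
\]
We allow any unit weights that are non-negative, sum to one and are computed from the pre-treatment data. These include the SDID unit weights. Equal unit weights give the horizontal regression on the simplex with an intercept.

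\subsection{Theoretical Results}

\begin{assumption}\label{asm:rw}
$Y_{i,t}(0)=\alpha_i+\delta_t+\tau_{i,t}$, where $\alpha_i$ and $\delta_t$ are arbitrary constants and the increments $u_{i,t}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed.
\end{assumption}

\begin{theorem}\label{thm:sdid}
Under Assumption \ref{asm:rw}, let $h$ be fixed, $N\ge2$, $T_0\to\infty$ and $N/\log T_0\to c\in[0,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item If $c<1/2$, the minimum in (\ref{eq:time}) is zero with probability tending to one, and
\[
\frac{\log e_h^2}{\log T_0}\pto1-2c .
\]
\item If $c>1/2$, then
\[
e_h^2=O_p\Big(1+\frac{\log T_0\,\log N}{N}\Big),
\]
which is $O_p(\log\log T_0)$. With equal unit weights,
\[
e_h\overset{d}{\rightarrow}\mathcal N\Big(0,\ \frac{h\sigma^2}{1-1/(2c)}\Big).
\]
\end{enumerate}
\end{theorem}

The treated unit's post-treatment shocks have variance $h\sigma^2$, and no method can predict them. At $c=\infty$ the equal-weight estimator attains this variance in its limit law, although (\ref{eq:time}) is never told which period came last.

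The logarithmic donor requirement survives in a more general model.

\begin{assumption}\label{asm:general}
$Y_t(0)=\alpha+\delta_t\one+\Lambda f_t+\tau_t$, where:
\begin{enumerate}[label=(\roman*)]
\item the array $(u_{i,t})$ is centered Gaussian, with covariance matrix between $C_0^{-1}I$ and $C_0I$;
\item $f_t\in\R^L$ is any sequence with $f_{T_0+h}-f_{T_0}=O_p(1)$;
\item $\Lambda$ is nonrandom, its rows have norm at most $C_0$, and the sample covariance matrix of the donors' loadings is at least $C_0^{-1}I$.
\end{enumerate}
\end{assumption}

The increments need not be stationary, independent or identically distributed. The factors may include business cycles, common stochastic trends and a linear trend with heterogeneous slopes.

\begin{theorem}\label{thm:robust}
Under Assumption \ref{asm:general}, let $h$ be fixed and $T_0\to\infty$. There is $C_1$, depending only on $C_0$, such that $N\ge C_1\log T_0$ implies $e_h^2=O_p(\log(NT_0))$. If, in addition, the unit weights are equal and $(u_{1,t})$ is independent of the donors' outcomes, then $e_h=O_p(1)$.
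\end{theorem}

Consider a panel that satisfies Assumptions \ref{asm:trend}, \ref{asm:cycle} and \ref{asm:general}, with $\sigma$ bounded away from zero and $N=\lceil C_1\log T_0\rceil$. Every Gram-based estimator then has a squared error of order at least $T_0/\log T_0$ in probability, whereas that of SDID is $O_p(\log T_0)$.

\subsection{A Machine Learning Perspective}

The following reading is heuristic. Regard each donor as a training example, its $T_0$ past outcomes as features, and its post-treatment outcome as the label. For a random walk the best predictor uses a single feature, the last one. A rotation-invariant learner cannot exploit this sparsity. From $N$ examples it resolves about $N$ frequencies, so it locates the end of the sample only to within about $T_0/N$ periods. The trend accumulates a variance of that order over such a window.

Convex time weights instead put decreasing coefficients on past increments. The cone of such coefficients has an effective dimension of only about $\frac12\log T_0$, and that many examples are enough to learn them.

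\section{Conclusion}\label{sec:conclusion}

In Gaussian unit-root panels without cointegration and with $N=o(T_0)$, the spurious synthetic control problem is a loss of information. It occurs when the pre-treatment panel is reduced to its means and cross-products, and no later processing can undo it. A method can avoid the loss by using the order of the dates, as \citet{shi2025} recommend. It can also do so with convex time weights and a logarithmic number of donors.

Several questions remain open. We have shown that the constant in Theorem \ref{thm:main} is attained only for driftless random walks, and the theorem does not cover donor pools comparable in size to $T_0$. The exact threshold for SDID is proved only under Assumption \ref{asm:rw}, and we have not described the critical case $c=1/2$. Non-Gaussian innovations and feasible confidence intervals are also left for future work.

\begin{thebibliography}{99}\small
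\bibitem[Abadie et~al.(2010)]{abadie2010} Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.
\bibitem[Amelunxen et~al.(2014)]{amelunxen2014} Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp (2014). Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.
\bibitem[Arkhangelsky et~al.(2021)]{arkhangelsky2021} Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118. Working paper: arXiv:1812.09970.
\bibitem[Athey et~al.(2021)]{athey2021} Athey, S., M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi (2021). Matrix completion methods for causal panel data models. \emph{Journal of the American Statistical Association} 116, 1716--1730.
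\bibitem[Ayme and Loureiro(2025)]{ayme2025} Ayme, A. and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: Optimal predictors over the ellipsoid. arXiv:2509.21174.
\bibitem[Bai and Ng(2021)]{bai2021} Bai, J. and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116, 1746--1763.
\bibitem[Ben-Michael et~al.(2021)]{benmichael2021} Ben-Michael, E., A. Feller, and J. Rothstein (2021). The augmented synthetic control method. \emph{Journal of the American Statistical Association} 116, 1789--1803.
\bibitem[Doudchenko and Imbens(2016)]{doudchenko2016} Doudchenko, N. and G. W. Imbens (2016). Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. NBER working paper.
\bibitem[Ghosh et~al.(2026)]{ghosh2026} Ghosh, A., B. Yu, M. Warmuth, and P. Bartlett (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
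\bibitem[Gill and Levit(1995)]{gill1995} Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Gordon(1988)]{gordon1988} Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Mathematics} 1317, 84--106.
\bibitem[Granger and Newbold(1974)]{granger1974} Granger, C. W. J. and P. Newbold (1974). Spurious regressions in econometrics. \emph{Journal of Econometrics} 2, 111--120.
\bibitem[Hsiao et~al.(2012)]{hsiao2012} Hsiao, C., H. S. Ching, and S. K. Wan (2012). A panel data approach for program evaluation. \emph{Journal of Applied Econometrics} 27, 705--740.
\bibitem[Kabluchko et~al.(2017)]{kabluchko2017} Kabluchko, Z., V. Vysotsky, and D. Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geometric and Functional Analysis} 27, 880--918.
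\bibitem[Liu and Xu(2026)]{liu2026} Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.
\bibitem[Masini and Medeiros(2022)]{masini2022} Masini, R. and M. C. Medeiros (2022). Counterfactual analysis and inference with nonstationary data. \emph{Journal of Business \& Economic Statistics} 40, 227--239.
\bibitem[M\"uller and Watson(2008)]{muller2008} M\"uller, U. K. and M. W. Watson (2008). Testing models of low-frequency variability. \emph{Econometrica} 76, 979--1016.
\bibitem[Ng(2004)]{ng2004} Ng, A. Y. (2004). Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{International Conference on Machine Learning}.
\bibitem[Onatski and Wang(2021)]{onatski2021} Onatski, A. and C. Wang (2021). Spurious factor analysis. \emph{Econometrica} 89, 591--614.
\bibitem[Oymak et~al.(2013)]{oymak2013} Oymak, S., C. Thrampoulidis, and B. Hassibi (2013). The squared-error of generalized LASSO: A precise analysis. \emph{Allerton Conference on Communication, Control, and Computing}.
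\bibitem[Phillips(1986)]{phillips1986} Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics} 33, 311--340.
\bibitem[Phillips(1998)]{phillips1998} Phillips, P. C. B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.
\bibitem[Shen et~al.(2023)]{shen2023} Shen, D., P. Ding, J. Sekhon, and B. Yu (2023). Same root different leaves: Time series and cross-sectional methods in panel data. \emph{Econometrica} 91, 2125--2154.
\bibitem[Shi and Huang(2023)]{shi2023} Shi, Z. and J. Huang (2023). Forward-selected panel data approach for program evaluation. \emph{Journal of Econometrics} 234, 512--535.
\bibitem[Shi et~al.(2025)]{shi2025} Shi, Z., J. Xi, and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.
\bibitem[Silverstein and Bai(1995)]{silverstein1995} Silverstein, J. W. and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54, 175--192.
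\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Warmuth et~al.(2020)]{warmuth2020} Warmuth, M. K., W. Kot{\l}owski, and E. Amid (2020). A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625.
\bibitem[Xu(2017)]{xu2017} Xu, Y. (2017). Generalized synthetic control method. \emph{Political Analysis} 25, 57--76.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Theoretical Results}

We write $n=T_0$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,g(\xi)\le\E\|\nabla g(\xi)\|^2$ for standard normal $\xi$. Notation introduced within a proof is local to that proof.

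\subsection{Preliminaries}

The first two lemmas use standard random matrix arguments \citep{vershynin2018,silverstein1995}.

\begin{lemma}\label{lm:moments}
Let $X$ be a centered Gaussian matrix with at most $C_2N$ rows and columns and $\mathrm{Cov}(\mathrm{vec}\,X)\preceq(v^2/N)I$. Then $\E\|X\|^p\le Cv^p$ for each $p\ge1$. Suppose also that $X$ has $N$ rows and at least $2N$ columns, that $v\le C_2$, and that $\mathrm{Cov}(\mathrm{vec}\,X)\succeq(C_2N)^{-1}I$. Then $\E\|(XX')^{-1}\|^p\le C$ for all large $N$. The constants depend only on $p$ and $C_2$.
\end{lemma}

\begin{proof}
A union bound over $1/4$-nets of the two unit spheres gives $\Prob(\|X\|>xv)\le e^{-Nx^2/C}$ for $x\ge C$. This proves the first claim. For a fixed unit vector $z$ and small $t$, bounding the density of $X'z$ gives $\Prob(\|X'z\|\le2t)\le(Ct)^{2N}$. Take a net of the unit sphere of $\R^N$ with mesh $t^{3/2}$ and at most $(3t^{-3/2})^N$ points. If $\|X\|\le t^{-1/2}$ and the smallest singular value satisfies $s_{\min}(X)\le t$, then some net point has $\|X'z\|\le2t$. Hence $\Prob(s_{\min}(X)\le t)\le(Ct)^{N/2}+e^{-N/(Ct)}$ for small $t$, and the second claim follows by integration.
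\end{proof}

\begin{lemma}\label{lm:rmt}
Let $X$ have independent columns $x_k\sim\mathcal N(0,v_kI_N/N)$, $v_k>0$, with at least $2N+1$ of the $v_k$ in a fixed compact subset of $(0,\infty)$. Suppose that $F_N(q)=N^{-1}\sum_kqv_k/(1+qv_k)$ converges for each $q>0$ to a finite, strictly increasing function $F$, and that $F(\theta)=1$. Put $G=XX'$, $G_k=G-x_kx_k'$ and $Q_k=x_k'G_k^{-1}x_k/v_k$. Then $\theta_N\equiv N^{-1}\tr G^{-1}\pto\theta$, and with $\zeta_N=N^{-1}\tr G^{-2}$,
\[
\max_k\E|Q_k-\theta|\to0,\qquad \max_k\E\big|x_k'G_k^{-2}x_k/v_k-\zeta_N\big|\to0 .
\]
\end{lemma}

\begin{proof}
Each $G_k$ dominates the Gram matrix of $2N$ columns to which Lemma \ref{lm:moments} applies. So $\|G_k^{-1}\|$ and $\|G^{-1}\|$ have bounded moments. For $j=1,2$, given $G_k$, the variable $x_k'G_k^{-j}x_k/v_k$ has mean $N^{-1}\tr G_k^{-j}$ and variance at most $2\|G_k^{-1}\|^{2j}/N$. Interlacing gives $|\tr G_k^{-j}-\tr G^{-j}|\le\|G_k^{-1}\|^j$. This proves the last claim and shows that $\max_k\E|Q_k-\theta_N|\to0$.

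By the Sherman--Morrison formula,
\[
1=\frac1N\sum_kx_k'G^{-1}x_k=\frac1N\sum_k\frac{v_kQ_k}{1+v_kQ_k}.
\]
Let $\eta=\theta/2$. If $q\ge0$ and $q'\ge\eta$, the values of $vq/(1+vq)$ at $q$ and $q'$ differ by at most $|q-q'|v/(1+v\eta)$. Moreover $N^{-1}\sum_kv_k/(1+v_k\eta)=F_N(\eta)/\eta$ is bounded. Comparing $Q_k\vee\eta$ with $\theta_N\vee\eta$ gives $1\le F_N(\theta_N\vee\eta)+o_p(1)$, so $\Prob(\theta_N>\eta)\to1$. Comparing $Q_k$ with $\theta_N$ now gives $F_N(\theta_N)\pto1$. By monotonicity $\theta_N\pto\theta$, and the moment bound gives convergence in $L^1$.
\end{proof}

Define $D,R:\R^n\to\R^{n-1}$ by $(Dz)_t=z_{t+1}-z_t$ and $(Rz)_t=\sum_{s>t}z_s$. For $z\perp\one$,
\begin{equation}\label{eq:parts}
D'Rz=z,\qquad(\tau_1,\dots,\tau_n)z=(u_2,\dots,u_n)Rz .
\end{equation}
For $1\le k<n$, let
\[
\phi_k(t)=\sqrt{\tfrac2n}\cos\tfrac{\pi k(t-1/2)}n,\qquad\psi_k(t)=-\sqrt{\tfrac2n}\sin\tfrac{\pi kt}n,\qquad s_k=2\sin\tfrac{\pi k}{2n}.
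\]
The $\phi_k$ form an orthonormal basis of $\one^\perp\subset\R^n$, and the $\psi_k$ form one of $\R^{n-1}$. Direct calculation gives
\begin{equation}\label{eq:cos}
D\phi_k=s_k\psi_k,\qquad R\phi_k=\psi_k/s_k,\qquad\phi_k(1)=(-1)^k\phi_k(n)=\sqrt{\tfrac2n}\cos\tfrac{\pi k}{2n}.
\end{equation}

\subsection{The lower bound}

Fix $\epsilon\in(0,1/4)$ and a large integer $m$. We first let $N\to\infty$, then $m\to\infty$, and finally $\epsilon\to0$. Constants $C$ may depend on $\epsilon$, $C_0$ and $L$, \emph{but not on $m$}. Inequalities are asserted for all large $N$, given $\epsilon$ and $m$. Set
\[
\rho=\frac{\pi N}n,\quad\ell=\Big\lfloor\frac N{\epsilon m}\Big\rfloor-L-1,\quad d=m\ell,\quad\nu_b=\epsilon+\frac b{\epsilon m},\quad\Theta=\mathrm{diag}(\nu_1I_\ell,\dots,\nu_mI_\ell).
\]
Let $P_b$ project $\R^d$ onto its $b$th block of $\ell$ coordinates. Let $\mathbf e_t$ be the $t$th coordinate vector of $\R^n$, and let $\mathbf F=(f_1,\dots,f_n)'$. The next lemma selects $m$ narrow frequency bands from which the drifts and cycles have been removed.

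\begin{lemma}\label{lm:bands}
On an event determined by $\mathbf F$ whose probability tends to one, there are matrices $J\in\R^{n\times d}$ and $\Psi\in\R^{(n-1)\times d}$ with orthonormal columns such that, uniformly on the event:
\begin{enumerate}[label=(\alph*)]
\item $J'\one=J'\mathbf t=J'\mathbf e_1=0$ and $J'\mathbf F=0$;
\item $\|P_bJ'\mathbf e_n\|^2=(1+o(1))2\ell/n$ for each $b$;
\item $\|\rho^{-1}DJ-\Psi\Theta\|+\|\rho RJ-\Psi\Theta^{-1}\|\le C/m$;
\item $\|D'\Psi\|\le C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$ consecutive groups of $\ell+L+1$ integers, starting after $\lceil\epsilon N\rceil$. Let $\mathcal B_b$ be the span of the $\phi_k$ in group $b$. In that group $s_k/\rho\ge\epsilon/2$ and $|s_k/\rho-\nu_b|\le C/m$.

Let $\bar t$ be the demeaned trend, scaled to unit norm. Its entries are $O(n^{-1/2})$, the vector $D\bar t$ is constant with $\|D\bar t\|=O(1/n)$, and $\|R\bar t\|=O(n)$. Also $\phi_k'\bar t=s_k^{-1}\psi_k'D\bar t=O(k^{-2})$. So the projection of $\bar t$ on $\bigoplus_b\mathcal B_b$ has norm $O(N^{-3/2})$. Put $P=I-\bar t\bar t'$, and let $\mathcal H_b$ be the subspace of $\mathcal B_b$ orthogonal to $P\mathbf e_1$ and to the columns of $P\mathbf F$.

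By (\ref{eq:cos}), the projections of $\mathbf e_1$ and $\mathbf e_n$ on $\mathcal B_b$ both have squared norm $(1+o(1))2\ell/n$. Their inner product is an alternating sum of decreasing terms, so it is at most $2/n$ in absolute value. The coordinates $\mathbf F_b$ of $\mathbf F$ in $\mathcal B_b$ are Gaussian with covariance between $C_0^{-1}I$ and $C_0I$. Hence $\mathbf F_b'\mathbf F_b/\ell\succeq(2C_0)^{-1}I$ with probability tending to one, and $\mathbf F_b'z=O_p(1)$ for any nonrandom unit vector $z$. Applying $P$ changes the projection of $\mathbf e_1$ by $O(n^{-1/2}N^{-3/2})$ and that of $\mathbf F$ by $O_p(N^{-3/2})$.

After normalization, the $L+1$ vectors removed from $\mathcal B_b$ therefore have a Gram matrix that is bounded below. Their inner products with the normalized projection of $\mathbf e_n$ are $o_p(1)$. Thus $\dim\mathcal H_b=\ell$ with probability tending to one, and the projection of $\mathbf e_n$ on $\mathcal H_b$ has squared norm $(1+o_p(1))2\ell/n$. We restrict attention to an event on which the last $o_p(1)$ is bounded by a deterministic null sequence.

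Let $J_0$ list orthonormal bases of $\mathcal H_1,\dots,\mathcal H_m$. Obtain $\Psi$ from $J_0$ by replacing each $\phi_k$ with $\psi_k$. Then (b) and (c) hold for $J_0$, and (d) follows from $D'\psi_k=s_k\phi_k$. Let $g=J_0'\bar t$, so that $\|g\|=O(N^{-3/2})$, and define
\[
J=PJ_0(I-gg')^{-1/2}=(J_0-\bar tg')(I-gg')^{-1/2}.
\]
This matrix has orthonormal columns and satisfies (a). It inherits (b) and (c), because $|\bar t_n|\|g\|=o(\sqrt{\ell/n})$ and $(\rho^{-1}\|D\bar t\|+\rho\|R\bar t\|)\|g\|=O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Condition on the factors, in the event of Lemma \ref{lm:bands}. All bounds below are uniform on that event, so it suffices to prove the conditional statements.

\medskip\noindent\emph{Step 1: band coordinates.}
Write $\Omega=BB'$ with $B$ upper triangular and positive on the diagonal. With $\iota=(1,0,\dots,0)'\in\R^{N+1}$ we have $B\iota=\sigma\iota$. Let $u^\circ=B^{-1}(u_1,\dots,u_T)$, let $\Gamma$ be its covariance operator, and write $u^\circ=\Gamma^{1/2}\xi$ for a standard normal array $\xi$. For any such array, let $[\,\cdot\,]$ select the dates $2,\dots,n$. Define the $(N+1)\times d$ matrices
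\[
W=\frac{[u^\circ]\rho RJ}{\sqrt N},\qquad W^*=\frac{[\Gamma^{-1}u^\circ]\rho^{-1}DJ}{\sqrt N},\qquad W^0=\frac{[\xi]\Psi\Theta^{-1}}{\sqrt N},\qquad\Delta=W^*-W\Theta^2 .
\]
The entries of $W^0$ are independent, with variance $v_b/N$ in block $b$, where $v_b=\nu_b^{-2}$.

The spectral density of $B^{-1}u_t$ is orthogonally conjugate to $S^\circ$. Hence the spectrum of $\Gamma$ lies in $[C_0^{-1},1+\pi C_0]$. For any array $z$ extended by zeros, Parseval's identity gives
\[
\|(\Gamma^{\pm1/2}-I)z\|_F^2\le C\|(\Gamma-I)z\|_F^2\le C\sum_t\|z_{t+1}-z_t\|^2 .
\]
If $z$ is supported on the dates $2,\dots,n$ and its rows lie in the range of $\Psi$, the right side is at most $C\rho^2\|z\|_F^2$ by Lemma \ref{lm:bands}(d). Taking adjoints, the maps $\xi\mapsto[(\Gamma^{\pm1/2}-I)\xi]\Psi$ have norm at most $C\rho\to0$. Together with Lemma \ref{lm:bands}(c), this gives, for every $\xi$,
\begin{equation}\label{eq:maps}
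\|W\|_F+\|W^0\|_F\le\frac{C\|\xi\|_F}{\sqrt N},\qquad\|W-W^0\|_F+\|\Delta\|_F\le\frac{C\|\xi\|_F}{m\sqrt N}.
\end{equation}
All these matrices are linear in $\xi$. By Lemma \ref{lm:moments}, $\|W-W^0\|$ and $\|\Delta\|$ are at most $C/m$ in every fixed $L^p$. For large $m$, the covariance of $W$ lies between $(CN)^{-1}I$ and $(C/N)I$.

\medskip\noindent\emph{Step 2: a rotation that the estimator cannot see.}
Let $a=\sqrt{2\ell/n}$ and write $P_bJ'\mathbf e_n=(a/\gamma_b)\bar e_b$, with $\|\bar e_b\|=1$ and $\gamma_b>0$. Then $\gamma_b\to1$. Put $\Pi=I-\sum_b\bar e_b\bar e_b'$, $Z_b=W\bar e_b$ and $U=W\Pi$. Let $y'$ be the first row of $U$, and let $X$ contain its other $N$ rows. Define
\[
G=XX',\quad\beta=G^{-1}Xy,\quad\tilde w=(1,-\beta')',\quad M=\Pi-X'G^{-1}X,\quad r=U'\tilde w=My .
\]
The range of $\Pi$ has dimension $d-m>2N$. So $\kappa=1+\|W\|+\|G^{-1}\|$ has moments bounded independently of $m$, by Lemma \ref{lm:moments}. The same holds for its analogue $\kappa^0$ computed from $W^0$.

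For $z$ in the range of $\Pi$, let
\[
A(z)=\sum_{b=1}^m\gamma_b\big(P_bz\,\bar e_b'-\bar e_b\,z'P_b\big).
\]
This matrix is antisymmetric and commutes with $\Theta$. It satisfies $\|A(z)\|_F\le2\|z\|$ and $A(z)J'\mathbf e_n=az$. Define a vector field $V$ on the space of arrays $u^\circ$ by
\[
[V]=\sqrt N\,WA(r)(\rho^{-1}DJ)',
\]
with $V=0$ at all other dates. Write $\partial_V$ for the derivative along $V$.

Summing over dates and using $J'\mathbf e_1=0$ gives $\partial_VY=(\sqrt N/\rho)BWA(r)J'$. By (\ref{eq:parts}) and Lemma \ref{lm:bands}(a), $YJ=(\sqrt N/\rho)BW$. Therefore
\[
\partial_VY=YJA(r)J' .
\]
It follows that $YY'$, $Y\one$ and $Y\mathbf t$ have derivative zero. The normal equations give $Wr=\|r\|^2\iota$. So for every $t\ge n$,
\[
\partial_VY_t(0)=\frac{a\sqrt N}\rho\,BWr=\sigma\sqrt{\frac n{2N}}\cdot\frac{2\sqrt\ell}\pi\,\|r\|^2\,\iota .
\]
Only the treated unit moves at these dates. In particular, $\partial_V\mathcal G=0$.

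\medskip\noindent\emph{Step 3: integration by parts.}
Let $H=\langle V,\Gamma^{-1}u^\circ\rangle-\dive V$ and $\mathcal E=e_h/(\sigma\sqrt{n/(2N)})$. We claim that for every bounded $g$ with a bounded continuous derivative,
\begin{equation}\label{eq:ibp}
\frac2\pi\,\E\big[g'(\mathcal E)\|r\|^2\big]=\frac1{\sqrt\ell}\,\E\big[g(\mathcal E)H\big].
\end{equation}
If the estimator is a smooth, compactly supported function of $\mathcal G$, this is Gaussian integration by parts combined with Step 2. Such functions approximate any measurable function of $\mathcal G$ in probability. Since $H$ and $\|r\|^2$ are integrable, (\ref{eq:ibp}) extends to every Gram-based estimator.

The singular set $\{\det G=0\}$ causes no difficulty, here or in the Poincar\'e inequalities below. The functions involved and their gradients are bounded by polynomials of fixed degree in $\|\xi\|_F$ and $1/s_{\min}(X)$. We may multiply them by a Lipschitz cutoff in $s_{\min}(X)/t$ and let $t\to0$. The additional terms vanish by Lemma \ref{lm:moments}.

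We now compute $H$. Since $A(r)\Theta^2$ is antisymmetric,
\[
\langle V,\Gamma^{-1}u^\circ\rangle=N\tr(WA(r)W^{*\prime})=N\tr(WA(r)\Delta').
\]
The field $V$ depends on $u^\circ$ only through $W$, and $(DJ)'RJ=I$. By the chain rule and the cyclic property of the trace, $\dive V$ equals the divergence of
\[
W\mapsto WA(r)=\sum_b\gamma_b\big(UP_br\,\bar e_b'-Z_b\,r'P_b\big).
\]
The first term moves $Z_b$ and depends only on $U$, so it contributes nothing. For the second, differentiating $r=U'\tilde w$ and $Xr=0$ gives
\begin{equation}\label{eq:dr}
\mathrm dr=M(\mathrm dU)'\tilde w-X'G^{-1}(\mathrm dX)r .
\end{equation}
Taking the trace row by row yields $H=H_1+H_2+H_3$, where
\[
H_1=\sum_b\gamma_b\tr(P_bM)\,\tilde w'Z_b,\quad H_2=-\sum_b\gamma_b\,r'P_bX'G^{-1}Z_{b,-1},\quad H_3=N\tr(WA(r)\Delta').
\]
Here $Z_{b,-1}$ is the donor part of $Z_b$.

\medskip\noindent\emph{Step 4: $H_2$ and $H_3$ are negligible.}
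We have $|H_2|\le Cm\kappa^4$, so $\E H_2^2=o(\ell)$.

Write $H_3=Nr'q$, where the vector $q$ in the range of $\Pi$ is defined by $z'q=\tr(WA(z)\Delta')$. The cross-covariance of $u^\circ$ and $\Gamma^{-1}u^\circ$ is the identity. So for nonrandom $z$,
\[
\E z'q=\E\tr(WA(z)W^{*\prime})=\tfrac{N+1}N\tr\big(A(z)(DJ)'RJ\big)=0 .
\]
With $z$ held fixed, (\ref{eq:maps}) and $\|A(z)\|_F\le2\|z\|$ give
\begin{equation}\label{eq:gradq}
\|\nabla_\xi(z'q)\|_F\le CN^{-1/2}\big(\|\Delta\|+\|W\|/m\big)\|z\| .
\end{equation}
The Poincar\'e inequality yields $\E(z'q)^2\le C\|z\|^2/(m^2N)$. The $L^4$ and $L^2$ norms of a Gaussian polynomial of degree two are comparable. Summing over at most $N/\epsilon$ basis vectors, we obtain $(\E\|q\|^4)^{1/4}\le C/m$.

By (\ref{eq:maps}), (\ref{eq:dr}) and (\ref{eq:gradq}),
\[
\|\nabla_\xi(r'q)\|_F\le CN^{-1/2}\kappa^C\big(\|q\|+\|\Delta\|+1/m\big).
\]
The function $r'q$ is odd in $\xi$, so it has mean zero. A second use of the Poincar\'e inequality gives
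\begin{equation}\label{eq:H3}
\E H_3^2\le CN/m^2\le C\ell/m .
\end{equation}

\medskip\noindent\emph{Step 5: reduction to independent entries.}
Let $p_b=\tr(P_bM)/\ell\in[0,1]$, so that $H_1(W)=\ell\sum_b\gamma_bp_b\,\bar e_b'W'\tilde w$. The matrix $M$, the vector $W'\tilde w$ and their differentials are sums of a bounded number of products. The factors are $W$, $G^{-1}$, constant matrices of norm at most one, the direction of differentiation, and their transposes. Also $|\tr(P_bM')|/\ell\le\|M'\|$ for any matrix $M'$. We apply the Cauchy--Schwarz inequality over the orthonormal vectors $\bar e_b$, and telescope the products with the resolvent identity. This gives
\begin{align*}
\|\nabla H_1(W)\|_F&\le C\ell\sqrt m\,\kappa^C,\\
\|\nabla H_1(W)-\nabla H_1(W^0)\|_F&\le C\ell\sqrt m\,(\kappa+\kappa^0)^C\|W-W^0\| .
\end{align*}
By (\ref{eq:maps}), the $\xi$-gradient of $H_1(W)-H_1(W^0)$ is at most $C\ell/\sqrt{mN}$ in $L^2$. This difference is odd in $\xi$. The Poincar\'e inequality, and the same telescoping applied to $\|r\|^2$, give
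\begin{equation}\label{eq:reduce}
\E\big(H_1(W)-H_1(W^0)\big)^2\le C\ell/m^2,\qquad\E\big|\|r(W)\|^2-\|r(W^0)\|^2\big|\le C/m .
\end{equation}

\medskip\noindent\emph{Step 6: the constant.}
In this step all quantities are computed from $W^0$. Choose coordinates within each block so that $\bar e_b$ is a coordinate vector, and drop these zero columns of $U$. Write $\langle g(v)\rangle=(\epsilon m)^{-1}\sum_bg(v_b)$, and let $\theta$ solve
\[
\Big\langle\frac{\theta v}{1+\theta v}\Big\rangle=1 .
\]
Lemma \ref{lm:rmt} applies to $X$, with $v_k=v_b$ for each column $k$ in block $b$. Since $M_{kk}=1/(1+v_kQ_k)$, we have $p_b\pto1/(1+\theta v_b)$.

Given $X$, the quadratic forms $\|r\|^2=y'My$ and $\|\beta\|^2=y'X'G^{-2}Xy$ have variances $O_p(1/N)$. Hence
\[
\|r\|^2\pto\Big\langle\frac v{1+\theta v}\Big\rangle=\frac1\theta,\qquad\|\beta\|^2=\frac1N\sum_kv_k\,x_k'G^{-2}x_k+o_p(1).
\]
We also have $x_k'G^{-2}x_k=x_k'G_k^{-2}x_k/(1+v_kQ_k)^2$ and $N^{-1}\sum_kx_k'G^{-2}x_k=\theta_N$. Lemma \ref{lm:rmt} therefore gives
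\[
\theta=\zeta_N\Big\langle\frac v{(1+\theta v)^2}\Big\rangle+o_p(1),\qquad\|\beta\|^2=\zeta_N\Big\langle\frac{v^2}{(1+\theta v)^2}\Big\rangle+o_p(1).
\]
Eliminating $\zeta_N$,
\[
\|\tilde w\|^2\Big\langle\frac v{(1+\theta v)^2}\Big\rangle\pto\Big\langle\frac{v+\theta v^2}{(1+\theta v)^2}\Big\rangle=\frac1\theta .
\]
The vectors $Z_b\sim\mathcal N(0,v_bI/N)$ are independent of each other and of $U$. The moments of $\kappa^0$ provide uniform integrability, so
\begin{equation}\label{eq:H1}
\frac{\E H_1(W^0)^2}\ell=\E\Big[\|\tilde w\|^2\,\frac\ell N\sum_b\gamma_b^2p_b^2v_b\Big]\to\frac1\theta .
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
Returning to $W$, we obtain from (\ref{eq:H3})--(\ref{eq:H1}) and Step 6
\[
\limsup\sqrt{\E H^2/\ell}\le\theta^{-1/2}+Cm^{-1/2},\qquad\limsup\E\big|\|r\|^2-1/\theta\big|\le C/m .
\]
As $m\to\infty$, $\theta$ tends to the root of $\int_\epsilon^{\epsilon+1/\epsilon}\theta(\nu^2+\theta)^{-1}\mathrm d\nu=1$. As $\epsilon\to0$, that root tends to the solution of $\pi\sqrt\theta/2=1$, which is $4/\pi^2$.

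If $\E\mathcal E^2<\infty$, let $g$ tend to the identity in (\ref{eq:ibp}). The Cauchy--Schwarz inequality gives
\[
\liminf\sqrt{\E\mathcal E^2}\ge\frac2\pi\cdot\frac{\theta^{-1}-C/m}{\theta^{-1/2}+Cm^{-1/2}}.
\]
The right side tends to one as $m\to\infty$ and then $\epsilon\to0$. Next, for $x'>x$, choose a nondecreasing $g$ with $g'=1$ on $[-x,x]$ and $|g|\le x'$. Then (\ref{eq:ibp}) gives
\[
\frac2\pi\Big(\frac{\limsup\Prob(|\mathcal E|\le x)}\theta-\frac Cm\Big)\le x'\big(\theta^{-1/2}+Cm^{-1/2}\big).
\]
Taking the same limits and letting $x'\downarrow x$ proves the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Theorem \ref{thm:main}(i) holds along every sequence of models with the given $C_0$ and $L$. So there is $N_0$ such that $\E e_h^2\ge\sigma^2n/(4N)$ whenever $N_0\le N\le n/N_0$. If $N<N_0$, add independent standard random walks until there are $N_0$ donors. The assumptions and $\sigma$ are unchanged, and the original estimator is Gram-based in the larger panel. We may take $c_0=1/(4N_0^2)$.
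\end{proof}

\subsection{Vertical regressions}

\begin{proof}[Proof of Proposition \ref{prop:double}]
By (\ref{eq:parts}) and (\ref{eq:cos}), the vectors $x_k=Y\phi_k$ are independent $\mathcal N(0,\Omega/s_k^2)$. The centered Gram matrix is $\sum_kx_kx_k'$, and
\[
e_h=\sum_k\phi_k(n)\,\tilde w'x_k+\tilde w'(\tau_{n+h}-\tau_n).
\]
The last term is centered given the past and has conditional variance $h\tilde w'\Omega\tilde w$. Changing the sign of one $x_k$ preserves both the joint law and the Gram matrix. The cross terms in the squared sum therefore have mean zero given that matrix. Since $\phi_k(n)^2=(2/n)(1-s_k^2/4)$,
\begin{equation}\label{eq:double}
\E e_h^2=\E\Big[\frac2n\sum_k(1-s_k^2/4)(\tilde w'x_k)^2+h\tilde w'\Omega\tilde w\Big].
\end{equation}
Part (i) follows from $\sum_t\hat\epsilon_t^2=\sum_k(\tilde w'x_k)^2$ and $\|D\hat\epsilon\|^2=\sum_ks_k^2(\tilde w'x_k)^2$.

For (ii), let $K=\lceil32\log N\rceil$. For $k\le K$ we have $1-s_k^2/4\ge1/2$ and $s_k\le\pi K/n$. The vectors $g_i=(s_kx_{k,i}/\sigma)_{k\le K}$ are independent standard normal. Projecting on $g_1/\|g_1\|$ gives
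\[
\E\Big\|g_1-\sum_{i\ge2}\hat w_ig_i\Big\|\ge\E\|g_1\|-\E\max_{i\ge2}\frac{g_i'g_1}{\|g_1\|}\ge\sqrt{K-1}-\sqrt{2\log N}\ge\frac{\sqrt K}2 .
\]
Keeping only the terms $k\le K$ in (\ref{eq:double}) gives $\E e_h^2\ge n^{-1}\sigma^2(n/\pi K)^2K/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Write $\Omega=BB'$ with $B$ upper triangular and $B_{11}=\sigma$. The OLS residuals and prediction error are $\sigma$ times those for the panel $B^{-1}Y_t(0)$. So we may take $\Omega=I$.

Let $N_1=N+1$, $\rho=\pi N_1/n$ and $x_k=\rho Y\phi_k/\sqrt{N_1}$. Lemma \ref{lm:rmt} applies with $N_1$ in place of $N$ and $v_k=\rho^2/s_k^2\le CN^2/k^2$. Indeed, the $v_k$ with $N\le k\le4N$ lie in a fixed compact subset of $(0,\infty)$, and dominated convergence gives $F(q)=\int_0^\infty q(\nu^2+q)^{-1}\mathrm d\nu=\pi\sqrt q/2$. Thus $N_1^{-1}\tr G^{-1}\pto4/\pi^2$ for $G=\sum_kx_kx_k'$.

The residual sum of squares is $(N_1/\rho^2)/(G^{-1})_{11}$. The law of $G$ is invariant under orthogonal conjugation. So $(G^{-1})_{11}$ is distributed as $z'G^{-1}z$, with $z$ uniform on the unit sphere and independent of $G$. Its conditional variance is $O(\|G^{-1}\|^2/N)$, and hence $(G^{-1})_{11}\pto4/\pi^2$.

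For uniform integrability, let $j=\lfloor N/3\rfloor$. The eigenvalues of $G$ after the largest $j$ sum to at most $\sum_{k>j}\|x_k\|^2$. So the $2j$th largest is at most $j^{-1}\sum_{k>j}\|x_k\|^2$, which has bounded moments. The squared projection of $z$ on the eigenvectors after the first $2j$ is a beta variable with both parameters of order $N$. It has bounded negative moments. Therefore $1/(G^{-1})_{11}$ has bounded moments, and
\[
\E\sum_t\hat\epsilon_t^2=(1+o(1))\frac{n^2}{4N}.
\]
Moreover $\|\tilde w\|^2\le\|G^{-1}\|/(G^{-1})_{11}$ has bounded mean. Proposition \ref{prop:double}(i) gives $\E e_h^2\le(1+o(1))n/(2N)+O(h)$. Part (i) of the theorem gives the matching lower bound.
\end{proof}

\subsection{Synthetic difference-in-differences}

Let $\mathcal C_p=\{a\in\R^p:a_1\ge\dots\ge a_p\ge0\}$, and let $g$ be standard normal. For a closed convex cone $\mathcal C$, write $\Pi_{\mathcal C}$ for the metric projection and $\sd(\mathcal C)=\E\|\Pi_{\mathcal C}g\|^2$ for the statistical dimension \citep{amelunxen2014}. Let $K_p$ be a sum of independent Bernoulli variables with means $1/(2j)$, $j=1,\dots,p$. Then $\E K_p=\frac12\log p+O(1)$ and $K_p/\log p\pto1/2$. We use three published results.
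\begin{enumerate}[label=(F\arabic*)]
\item The face of $\mathcal C_p$ that contains $\Pi_{\mathcal C_p}g$ in its relative interior has dimension distributed as $K_p$ \citep[Theorem 4.2]{kabluchko2017}. As for any polyhedral cone, $\|\Pi_{\mathcal C_p}g\|^2$ is $\chi^2_k$ given that this dimension is $k$. Thus $\sd(\mathcal C_p)=\E K_p$.
\item For a walk in $\R^d$ with i.i.d.\ standard normal steps, the convex hull of the first $p$ partial sums misses the origin with probability $2\sum_{k\ge1}\Prob(K_p=d-2k+1)$ \citep[Theorem 1.1]{kabluchko2017}. This is at most $2\Prob(K_p<d)$.
\item If $Z$ is a standard normal matrix with $d$ rows, then with probability at least $1-2e^{-x^2/2}$, every unit vector $a\in\mathcal C$ satisfies $\big|\|Za\|-\sqrt d\big|\le\sqrt{\sd(\mathcal C)}+1+x$ \citep{gordon1988}.
\end{enumerate}

Let $p=n-1$. The map $a_j=\sum_{t=1}^{n-j}\lambda_t$ sends the simplex of time weights bijectively onto $\{a\in\mathcal C_p:a_1\le1\}$. With $\eta_i=\tau_{i,n+h}-\tau_{i,n}$ and $z_i=(u_{i,n},\dots,u_{i,2})'$,
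\begin{equation}\label{eq:monotone}
\tau_{i,n+h}-\sum_{t=1}^n\lambda_t\tau_{i,t}=\eta_i+z_i'a .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sdid}]
Take $\sigma=1$ and $d=N-1$. Let $O\in\R^{N\times d}$ have orthonormal columns orthogonal to $\one$. Put $\eta=O'(\eta_i)_{i\ge2}$ and $Z=O'(z_i')_{i\ge2}$. Then $\eta\sim\mathcal N(0,hI_d)$, and $Z$ is an independent standard normal matrix. After the intercept is concentrated out, (\ref{eq:time}) minimizes $\|\eta+Za\|^2$. Denote the selected solution by $\hat a$.

Let $e_h^{\rm eq}$ be the error under equal unit weights. The treated unit's shocks and the donors' average shocks are independent of $(\eta,Z)$. Hence
\begin{equation}\label{eq:error}
e_h=e_h^{\rm eq}-\hat w'O(\eta+Z\hat a),\qquad e_h^{\rm eq}\mid(\eta,Z)\sim\mathcal N\big(0,(1+1/N)(h+\|\hat a\|^2)\big).
\end{equation}

\medskip\noindent\emph{Part (ii).}
First drop the constraint $a_1\le1$. Fix a face $\mathcal F$ of $\mathcal C_p$ with dimension $k<d$. Let $a_{\mathcal F}$ be the least squares solution on its linear span, and let $\varrho=\eta+Za_{\mathcal F}$, which is nonzero almost surely. Consider the event that $a_{\mathcal F}$ lies in the relative interior of $\mathcal F$ and $-Z'\varrho$ lies in the relative interior of the normal cone of $\mathcal F$. On this event $a_{\mathcal F}$ is a minimizer over $\mathcal C_p$. It is the only one: every minimizer has the same residual, so it lies in $\mathcal F$, on whose span $Z$ is injective. These events are therefore disjoint for different faces.

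By Gaussian regression theory, $a_{\mathcal F}$ is distributed as $\sqrt h\,g_{\mathcal F}/\chi_{d-k+1}$. Here $g_{\mathcal F}$ is standard normal on the span and the chi variable is independent of it. Given $\eta$ and the restriction of $Z$ to the span, $-Z'\varrho/\|\varrho\|$ is standard normal on the orthogonal complement. Up to a null set, the same two conditions on the two components of $g$ characterize the event that $\Pi_{\mathcal C_p}g$ lies in the relative interior of $\mathcal F$. Summing over faces, we can couple the minimizer over $\mathcal C_p$ so that it equals
\[
\sqrt h\,\Pi_{\mathcal C_p}g\,/\,\chi_{N-K}\qquad\text{on }\{K<d\}.
\]
Here $K$ is the face dimension in (F1), and the chi variable is independent of $g$ given $K$.

Since $c>1/2$, we have $\Prob(K<d)\to1$ and $(N-K)/N\pto1-1/(2c)$. The first coordinate of $\Pi_{\mathcal C_p}g$ is either zero or an average $(g_1+\dots+g_j)/j$. It is $O_p(1)$ by the strong law. So the dropped constraint is slack with probability tending to one, and by (F1),
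\[
\|\hat a\|^2\pto\frac h{2c-1},\qquad\|\hat a\|^2=O_p\Big(\frac{\log n}N\Big).
\]
Together with (\ref{eq:error}), this gives the normal limit.

For general unit weights, $\eta$ is independent of the pre-treatment data, so $\hat w'O\eta$ has variance at most $h$. By (F3), $\|Z\hat a\|=O_p(\sqrt{\log n})$. A common rotation of $\eta$ and the columns of $Z$ preserves both their law and $\hat a$. The direction of $Z\hat a$ is therefore uniform given its length. Hence
\[
|\hat w'OZ\hat a|\le\|OZ\hat a\|_\infty=O_p\big(\sqrt{\log n\,\log N/N}\big).
\]
Since $(\log N)/N$ is eventually decreasing and $N\ge\frac12\log n$, part (ii) follows.

\medskip\noindent\emph{Part (i), lower bound.}
Fix $\epsilon\in(0,1-2c)$, and set $M=\lceil n^{1-2c-\epsilon}\rceil$ and $q=\lfloor n/M\rfloor$. Let $S_j$ be $\eta$ plus the sum of the first $j$ columns of $Z$. It is the residual obtained by putting all the weight on date $n-j$.

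For $0\le l\le M-h$, the points $S_l,S_{l+M},\dots,S_{l+(q-1)M}$ form a Gaussian walk. Its first step has variance $h+l\le M$ per coordinate, and the other steps have variance $M$. Its convex hull contains zero if and only if $-S_l$ lies in the convex hull of $\{S_{l+jM}-S_l:0\le j<q\}$. The latter set contains zero, so shrinking the first step can only make this event more likely. By (F2), the event fails with probability at most $2\Prob(K_q<d)$. This tends to zero because $K_q/\log n\pto c+\epsilon/2$.

By Markov's inequality, at least $M/2$ values of $l$ succeed with probability tending to one. Each of them provides time weights with a perfect fit, and these weights have disjoint supports. Their average fits perfectly and has squared norm at most $2/M$. The tie-breaking rule then gives $\eta+Z\hat a=0$ and $\|\hat\lambda\|^2\le2/M$. By the Cauchy--Schwarz inequality, $1-\hat a_j\le\sqrt{2j/M}\le1/2$ for $j\le M/8$. Hence $\|\hat a\|^2\ge\lfloor M/8\rfloor/4$.

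\medskip\noindent\emph{Part (i), upper bound.}
If $c=0$, we use $\|\hat a\|^2\le n$. Otherwise fix $\epsilon\in(0,2c)$, and now set $M=\lceil n^{1-2c+\epsilon}\rceil$ and $M'=\lfloor M/\log n\rfloor$. Define
\[
\mathcal A=\{a\in\mathcal C_p:a_j=0\text{ for }j>M'\},\qquad\mathcal B=\{b\in\mathcal C_p:b_1=\dots=b_M\}.
\]
For $a\in\mathcal A$ and $b\in\mathcal B$ we have $a'b\le\sqrt{M'/M}\,\|a\|\|b\|$. The vector $x=\Pi_{\mathcal A}g+\Pi_{\mathcal B}g$ belongs to $\mathcal C_p$, so $g'x\le\|\Pi_{\mathcal C_p}g\|\|x\|$. Since $g'x=\|\Pi_{\mathcal A}g\|^2+\|\Pi_{\mathcal B}g\|^2$, we obtain
\[
\|\Pi_{\mathcal A}g\|^2+\|\Pi_{\mathcal B}g\|^2\le\big(1+\sqrt{M'/M}\big)\|\Pi_{\mathcal C_p}g\|^2 .
\]
Taking expectations and applying (F1) to $\mathcal A$ and $\mathcal C_p$ gives $\sd(\mathcal B)\le(c-\epsilon/2+o(1))\log n$. By (F3), there is $c'>0$ such that $\|Zb\|\ge c'\sqrt N\|b\|$ for all $b\in\mathcal B$, with probability tending to one.

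Take $b_j=\min(\hat a_j,\hat a_M)$. Then $b\in\mathcal B$ and $\|\hat a-b\|^2\le M$. On the event of a perfect fit, $-Zb=\eta+Z(\hat a-b)$, which is a convex combination of $S_0,\dots,S_{M-1}$. Doob's inequality gives $\|Zb\|=O_p(\sqrt{NM})$. Therefore $\|\hat a\|^2=O_p(M)$.

Since $\epsilon$ is arbitrary, the two bounds give $\log\|\hat a\|^2/\log n\pto1-2c$. Under a perfect fit $e_h=e_h^{\rm eq}$, so (\ref{eq:error}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $U$ have rows $U_i=(u_{i,n+h},\dots,u_{i,2})$, and let $U_{-1}$ contain the donors' rows. The right side of (\ref{eq:monotone}) equals $U_ib$, where $b=(\one_h',a')'\in\mathcal C_{p+h}$. Let $\mathcal S$ be the set of unit vectors in that cone. By (F1), $\E\sup_{b\in\mathcal S}(g'b)_+\le\sqrt{\log n}$ for large $n$.

Adding independent Gaussian noise to $U$ produces a matrix with i.i.d.\ entries of variance $C_0$. Jensen's inequality and Chevet's inequality \citep[Section 8.7]{vershynin2018} therefore give, for any bounded set $\mathcal D$,
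\begin{equation}\label{eq:chevet}
\E\sup_{x\in\mathcal D}\|U_{-1}x\|\le C\Big(\sqrt N\sup_{x\in\mathcal D}\|x\|+\E\sup_{x\in\mathcal D}g'x\Big).
\end{equation}

Let $P$ project $\R^N$ onto the orthogonal complement of $\one$ and the columns of the donors' loading matrix. Its rank is at least $N/2$ for large $N$. For a fixed $b\in\mathcal S$, the covariance of $PU_{-1}b$ is at least $C_0^{-1}P$. Bounding its density gives $\Prob(\|PU_{-1}b\|\le2c'\sqrt N)\le e^{-N}$, for some $c'>0$ that depends only on $C_0$.

By Sudakov's inequality \citep[Section 7.4]{vershynin2018}, $\mathcal S$ has an $\epsilon$-net with at most $\exp(C\epsilon^{-2}\log n)$ points. Apply (\ref{eq:chevet}) and Gaussian concentration to the differences of points of $\mathcal S$ at distance at most $\epsilon$. The error from passing to the net is at most $C(\epsilon\sqrt N+\sqrt{\log n})$ with probability tending to one. Choosing $\epsilon$ small and then $C_1$ large, we obtain
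\[
\Prob\Big(\inf_{b\in\mathcal S}\|PU_{-1}b\|\ge c'\sqrt N\Big)\to1 .
\]

Let $\Lambda_c$ be the matrix of the donors' centered loadings, and let $\hat\varphi=f_{n+h}-\sum_t\hat\lambda_tf_t$. The residual vector of (\ref{eq:time}) is $\Lambda_c\hat\varphi$ plus the centered version of $U_{-1}\hat b$. Its norm is no larger than the norm obtained by putting all the weight on date $n$, which is $O_p(\sqrt N)$. Applying $P$ to the residual gives $\|\hat b\|=O_p(1)$. Then $\|U_{-1}\hat b\|=O_p(\sqrt N)$ by (\ref{eq:chevet}). It follows that $\|\Lambda_c\hat\varphi\|=O_p(\sqrt N)$, and so $\hat\varphi=O_p(1)$ by Assumption \ref{asm:general}(iii).

With $\Lambda_i$ denoting the $i$th row of $\Lambda$,
\[
e_h=\Big(\Lambda_1-\sum_{i\ge2}\hat w_i\Lambda_i\Big)\hat\varphi+U_1\hat b-\sum_{i\ge2}\hat w_iU_i\hat b .
\]
The first term is $O_p(1)$. Each variable $\sup_{b\in\mathcal S}|U_ib|$ has mean at most $C\sqrt{\log n}$ and sub-Gaussian fluctuations with variance proxy $C_0$. A union bound gives $\max_i|U_i\hat b|=O_p(\sqrt{\log n}+\sqrt{\log N})$, which proves the first claim.

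With equal unit weights, the last term is at most $\|U_{-1}\hat b\|/\sqrt N=O_p(1)$ in absolute value. If $U_1$ is independent of the donors' outcomes, then given those outcomes $U_1\hat b$ is centered with variance at most $C_0\|\hat b\|^2$. This proves the second claim.
\end{proof}

\end{document}
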